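# Waiting to Update: Optimal Mini-Batch Triggers for Incremental Learning on Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Click models are often refreshed by replacing each processed mini-batch with a quadratic approximation, as in Lambda Learner. Rare updates leave the model stale, while frequent updates accumulate approximation error. We determine the best balance for i.i.d., well-specified logistic data in which clicks may be rare. Without forgetting, every bounded batch size has worst-case regret $\Omega(\sqrt T)$ over $T$ impressions, although exact retraining has polylogarithmic regret. The best update trigger has regret

$$\exp\Big((c+o(1))\sqrt{\log T\,\log\log T}\Big),$$

where $c=1$ for a single click rate and $c=\sqrt2$ for models with sufficiently many features. Explicit schedules attain both constants, and the lower bounds hold even for triggers that see the whole stream in advance. We also find the exact regret exponent for a single click rate under a forgetting factor $\delta$ and batches growing with ratio $r$. The regret is then polylogarithmic if and only if $\delta(1+\log r)\le1$.

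## 1 Introduction

An advertising system must learn about a new ad while serving it. Lambda Learner, introduced by Ramanath et al. [14], fits a small logistic model for each ad on top of a fixed score. It waits for a mini-batch, updates the coefficients, adds the batch's Hessian to a running total, and discards the data. An update can be triggered by an impression count, a timer or the current variance. The trigger controls two costs:

- **Staleness.** Each mini-batch is served by a model that has seen none of it.
- **Frozen curvature.** Each Hessian is evaluated at the current estimate and never revised. If that estimate overstates the click rate, the learner records more information than it received and then resists correction.

Ramanath et al. regard immediate updating as the ideal. They also suggest that delay and approximation error offset each other in their experiments. Their theorems compare the learner with a stale model up to a cubic remainder, and do not address the choice of trigger.

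In this paper, we ask how well the learner can do under the best possible trigger. Without forgetting, the answer lies strictly between polylogarithmic and polynomial regret. It is attained with only about $\sqrt{\log T/\log\log T}$ updates, even when updates are free.

### 1.1 Related Work

Sequential Gaussian approximations for logistic models go back at least to Spiegelhalter and Lauritzen [15], and Chapelle and Li [4] used one for advertising. Luo and Song [11] prove asymptotic efficiency of the mini-batch recursion for a fixed model. Bercu et al. [2] and de Vilmarest and Wintenberger [6] analyze single-observation variants with truncated curvature. The logistic bound of [6] has leading term of order $d\,e^{\|\beta^\star\|}\log T$ for features in the unit ball, which is uninformative at click rates near $1/T$. Recently, Lee et al. [10] studied the frequentist validity of one-pass Bayesian updating, and Ohn [12] studied regret under approximate posteriors. We know of no earlier work that optimizes this recursion over its update times.

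In online optimization, Hazan et al. [8] prove polynomial lower bounds for proper logistic learners when the model need not be well specified. That obstruction is absent here, since exact retraining succeeds. Jézéquel et al. [9], Faury et al. [7] and Zhang et al. [16] avoid exponential constants by changing the algorithm, in particular by discounting stored curvature using a known bound on the parameter. Our results concern the unmodified recursion. Our upper bounds use the self-concordance inequalities of Bach [1] and the three-point argument of Chen and Teboulle [5], a combination also found in [7, 16].

Rapidly growing batches are familiar from learning with switching costs [3] and from batched bandits [13]. In those problems updates are charged for or rationed. Here the updates themselves damage the estimate.

### 1.2 Our Contributions

We make four contributions. 1) We show that every bounded batch size, including immediate updating, has regret $\Omega(\sqrt T)$ without forgetting. 2) We determine the optimal regret over all triggers for a single click rate, including the constant in the exponent. 3) We do the same for models with features, where the constant is larger. 4) We find the exact boundary at which forgetting restores polylogarithmic regret for a single click rate under geometric schedules.

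### 1.3 Terminology and Notation

The stream has $T$ observations, and $L=\log T$. Updates occur after observations $N_1<N_2<\cdots$, with $N_0=0$ and the last update at $T$. Mini-batch $\Omega^{(t)}$ has size $n_t=N_t-N_{t-1}$, and we set $n_0=1$. We write $\sigma(z)=1/(1+e^{-z})$ and $\|v\|_H^2=v^\top Hv$.

Constants $c,C>0$ may depend on the fixed parameters introduced below, but not on $T$ or the dimension $d$. All statements are for sufficiently large $T$.

## 2 Background

### 2.1 Learning on Data Streams

The observations $(\zeta_n,x_n,y_n)$ are i.i.d., with

$$\Pr(y_n=1\mid \zeta_n,x_n)=\sigma(\zeta_n+x_n^\top\beta^\star).$$

The offset $\zeta_n$ is the fixed-effect score, and $\beta^\star$ is the random effect to be learned. Let $f_t(\beta)$ be the total logistic loss on $\Omega^{(t)}$. Let $\mathcal R(\beta)$ be the expected excess loss of $\beta$ over $\beta^\star$ on one observation.

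For a constant $A$, we consider two classes of streams.

- **A single click rate, $\mathcal S$.** Here $x_n=1$, the offset is a fixed constant $\zeta\le0$, and $|\beta^\star|\le AL$.
- **Models with features, $\mathcal F_d$.** Here $(\zeta_n,x_n)$ has any distribution on $\mathbb R\times\mathbb R^d$ with $|\zeta_n|\le AL$ and $\|x_n\|\le1$, and $\|\beta^\star\|\le AL$.

Logits of order $L$ allow click rates that are polynomially small in $T$. Our upper bounds hold for every $A$. The lower bounds assume $A\ge2$ for $\mathcal S$ and $A\ge4000$ for $\mathcal F_d$. We have not optimized the latter constant.

### 2.2 Incremental Learning

Fix $\lambda>0$ and a forgetting factor $\delta\in(0,1]$. From $\beta_0=0$ and $H_0=\lambda I$, the learner computes

$$\beta_t=\arg\min_\beta\ f_t(\beta)+\tfrac\delta2\|\beta-\beta_{t-1}\|^2_{H_{t-1}},\qquad H_t=\delta H_{t-1}+\nabla^2f_t(\beta_t).\tag{1}$$

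This is the recursion analyzed in [14, Section 4], started from a Gaussian prior. It satisfies

$$\delta H_{t-1}(\beta_t-\beta_{t-1})=-\nabla f_t(\beta_t),\qquad f_t(\beta_t)\le f_t(\beta_{t-1}).\tag{2}$$

In particular, $\|\beta_t\|\le T/\lambda$ when $\delta=1$.

## 3 Update Triggers

### 3.1 Formulation

A *trigger* is any rule for choosing the times $N_t$. It may depend on the entire stream, including the future. A *schedule* is a trigger that does not depend on the data. Batch $t$ is served by $\beta_{t-1}$, so the regret is

$$\mathrm{Reg}=\mathbb E\sum_t\big[f_t(\beta_{t-1})-f_t(\beta^\star)\big].$$

For a schedule, this equals $\sum_tn_t\,\mathbb E\,\mathcal R(\beta_{t-1})$.

Our benchmark is exact ridge-regularized retraining after every observation. Its regret on $\mathcal F_d$ is $O(d^{3/2}L^3)$, as shown after Lemma B.2.

### 3.2 The Cost of an Update

Consider a single ad that receives no clicks. Put $z_t=\zeta+\beta_t$ and $\Delta_t=z_{t-1}-z_t>0$. Then (1) becomes

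$$n_t\sigma(z_t)=\delta H_{t-1}\Delta_t,\qquad H_t=\delta H_{t-1}\big(1+(1-\sigma(z_t))\Delta_t\big).\tag{3}$$

Since $e^z/2\le\sigma(z)\le\min\{e^z,\log(1+e^z)\}$ for $z\le0$, the served loss satisfies

$$f_t(\beta_{t-1})\ge n_t\sigma(z_{t-1})\ge\tfrac\delta2H_{t-1}\Delta_te^{\Delta_t}.\tag{4}$$

These equations display the trade-off. Informally, the logit must travel a distance of about $L$. With $\delta=1$, tiny steps multiply $H$ by about $e$ per unit of distance. A long step multiplies $H$ by only $1+\Delta_t$, but it incurs the staleness factor $e^{\Delta_t}$.

### 3.3 Schedule Details

Staleness is cheapest at the start, when $H$ is small. We therefore let the ratio between consecutive batch sizes decrease. For $\gamma>0$, the *tapered schedule* is

$$K=\big\lceil\sqrt{2L/\gamma}\,\big\rceil,\qquad n_t=\Big\lceil\exp\Big(\gamma\sum_{i=0}^{t-1}(K-i)\Big)\Big\rceil,\tag{5}$$

truncated when the stream ends. It has at most $K$ batches, and $n_{t+1}/n_t\le2e^{\gamma(K-t)}$.

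Suppose that $\delta=1$ and that, with probability at least $1-T^{-2}$, every served model satisfies $n_t\mathcal R(\beta_t)\le Me^{\gamma t}$. Since $\mathcal R(\beta_t)\le\|\beta_t-\beta^\star\|\le CT$ always, it follows that

$$\mathrm{Reg}\le2KMe^{\gamma K}+C.\tag{6}$$

## 4 Theory

We treat a single click rate first, then features, and finally forgetting. The proofs are in Appendix B.

### 4.1 A single click rate ($\delta=1$)

**Theorem 4.1.** *Let $\delta=1$.*

*(a) For each fixed $b$, every trigger with batches of size at most $b$ has $\sup_{\mathcal S}\mathrm{Reg}\ge c_b\sqrt T$.*

*(b) The optimal regret is*

$$\inf_{\text{triggers}}\ \sup_{\mathcal S}\ \mathrm{Reg}=\exp\Big((1+o(1))\sqrt{\log T\,\log\log T}\Big).$$

*The tapered schedule with $\gamma=\frac12\log L$ attains this rate.*

### 4.2 Models with features ($\delta=1$)

**Theorem 4.2.** *Let $\delta=1$. For every $d$, the tapered schedule with $\gamma=\log L$ satisfies*

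$$\sup_{\mathcal F_d}\mathrm{Reg}\le d^2\exp\Big((\sqrt2+o(1))\sqrt{\log T\,\log\log T}\Big).$$

*If $d\ge\sqrt{\log T}$, then every trigger satisfies*

$$\sup_{\mathcal F_d}\mathrm{Reg}\ge\exp\Big((\sqrt2-o(1))\sqrt{\log T\,\log\log T}\Big).$$

The constant $\sqrt2$ is therefore exact for $\sqrt L\le d\le e^{\sqrt L}$.

The two constants differ because a single logit travels a total distance $O(L)$. This distance is shared among the updates, so each multiplies the stored curvature by about $\sqrt L$. With features, error can pass from one coordinate to the next. Each coordinate then travels a distance of order $L$, and the factor per update becomes about $L$.

### 4.3 Effect of the forgetting factor ($\delta\le1$)

**Theorem 4.3.** *Fix $\delta\in(0,1]$ and $r>1$, and use the schedule $n_t=\lceil r^t\rceil$.*

*(a) If $\delta(1+\log r)\le1$, then $\sup_{\mathcal S}\mathrm{Reg}\le(\log T)^C$.*

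*(b) If $\delta(1+\log r)>1$, then $\sup_{\mathcal S}\mathrm{Reg}=T^{\alpha+o(1)}$, where*

$$\alpha=1-\frac{\Delta^*}{\log r}>0,\qquad \delta(1+\Delta^*)e^{\Delta^*}=r.$$

The table gives values of $\alpha$ computed from this formula.

| | $r=1.05$ | $r=2$ | $r=10$ |
|---|---|---|---|
| $\delta=1$ | 0.497 | 0.459 | 0.384 |
| $\delta=0.95$ | polylog | 0.416 | 0.368 |
| $\delta=0.8$ | polylog | 0.269 | 0.314 |
| $\delta=0.5$ | polylog | polylog | 0.165 |

At $\delta=0.95$, the value used in the main experiments of [14], batches may grow by at most about $5.4\%$ per update. Doubling requires $\delta\le1/(1+\log2)\approx0.59$.

**Note:** These results are uniform over click rates, so the worst stream depends on $T$. They measure the cost of a cold start and do not conflict with asymptotic efficiency for a fixed model.

## 5 Conclusion

Immediate updating is far from optimal for the incremental recursion. A tapered schedule reduces its worst-case regret from polynomial to subpolynomial, and no trigger improves the leading term of the exponent. For a single click rate, suitable forgetting reduces the regret further to polylogarithmic. Forgetting is thus needed to match retraining up to logarithmic factors, even though the data never drift.

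Two questions remain open. For $\mathcal F_d$ with fixed $d$, our theorems place the optimal constant between $1$ and $\sqrt2$ without determining it. We also do not know the analogue of Theorem 4.3 for models with features.

## References

[1] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4, 2010.

[2] B. Bercu, A. Godichon-Baggioni, B. Portier. An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. *SIAM J. Control Optim.* 58, 2020.

[3] N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.

[4] O. Chapelle, L. Li. An empirical evaluation of Thompson sampling. *NeurIPS*, 2011.

[5] G. Chen, M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3, 1993.

[6] J. de Vilmarest, O. Wintenberger. Stochastic online optimization using Kalman recursion. *JMLR* 22, 2021. arXiv:2002.03636.

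[7] L. Faury, M. Abeille, K.-S. Jun, C. Calauzènes. Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*, 2022.

[8] E. Hazan, T. Koren, K. Y. Levy. Logistic regression: tight bounds for stochastic and online optimization. *COLT*, 2014.

[9] R. Jézéquel, P. Gaillard, A. Rudi. Efficient improper learning for online logistic regression. *COLT*, 2020.

[10] J. Lee, J. Choi, D. Kim, M. Chae. Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification. arXiv:2604.27442, 2026.

[11] L. Luo, P. X.-K. Song. Renewable estimation and incremental inference in generalized linear models with streaming data sets. *J. R. Stat. Soc. B* 82, 2020.

[12] I. Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.

[13] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.* 44, 2016.

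[14] R. Ramanath, K. Salomatin, J. D. Gee, K. Talanine, O. Dalal, G. Polatkan, S. Smoot, D. Kumar. Lambda Learner: fast incremental learning on data streams. *KDD*, 2021. arXiv:2010.05154.

[15] D. J. Spiegelhalter, S. L. Lauritzen. Sequential updating of conditional probabilities on directed graphical structures. *Networks* 20, 1990.

[16] Y.-J. Zhang, S.-A. Xu, P. Zhao, M. Sugiyama. Generalized linear bandits: almost optimal regret with one-pass update. *NeurIPS*, 2025. arXiv:2507.11847.

## A Algorithm

**Algorithm 1: Incremental learning with a tapered schedule**

1. Set $\beta_0=0$, $H_0=\lambda I$ and $\delta=1$.
2. Set $\gamma=\frac12\log\log T$ for a single click rate, or $\gamma=\log\log T$ with features.
3. For $t=1,2,\ldots$, serve the next $n_t$ observations with $\beta_{t-1}$, where $n_t$ is given by (5). Then apply (1).

## B Regret Bounds for Incremental Updates

We begin with three lemmas. The first two use standard arguments.

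**Lemma B.1** (cf. [1]). *Let $u=z-w$ and $a(z)=\log(1+e^z)$. Then*

$$|\sigma(z)-\sigma(w)|\ge\frac{\max\{\sigma'(z),\sigma'(w)\}\,|u|}{1+|u|},\qquad a(w)-a(z)+\sigma(z)u\ge\frac{\sigma'(z)u^2}{2+|u|}.$$

*Proof.* Since $|\sigma''|\le\sigma'$, we have $\sigma'(v+s)\ge e^{-|s|}\sigma'(v)$. Integrate once or twice. Then use $1-e^{-s}\ge s/(1+s)$ for $s\ge0$, and

$$e^{-s}-1+s\ge s^2/(2+|s|)\qquad(s\in\mathbb R).\tag{7}$$

∎

**Lemma B.2.** *For a stream in $\mathcal F_d$ and an interval $I$ of observations, let $X_I(\beta)$ be the loss of $\beta$ on $I$ minus that of $\beta^\star$. With probability at least $1-T^{-2}$, for all $I$ and all $\|\beta\|\le T/\lambda$,*

$$X_I(\beta)\ge-CdL,\qquad |I|\,\mathcal R(\beta)\le2X_I(\beta)+C(1+\|\beta-\beta^\star\|)\,dL.$$

*Proof.* Fix $\beta$ and put $\rho=\|\beta-\beta^\star\|$. The excess loss $X$ on one observation satisfies $\mathbb Ee^{-X}=1$ and $|X|\le\rho$. By (7), $\mathbb EX^2\le(2+\rho)\mathcal R(\beta)$.

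Markov's inequality for $e^{-X_I}$ gives the first bound, and Bernstein's inequality gives the second. Each fails with probability at most $e^{-C'dL}$, where $C'$ can be made as large as needed. Take a union bound over all intervals and a $1/T$-net of the ball, which has at most $(CT^2)^d$ points. Passing to the nearest net point changes $X_I$ and $|I|\mathcal R$ by at most $1$. ∎

The exact ridge estimator $\hat\beta_n$ on $I=\{1,\ldots,n\}$ lies in this ball and satisfies $X_I(\hat\beta_n)+\frac\lambda2\|\hat\beta_n\|^2\le\frac\lambda2A^2L^2$. The lemma gives $\|\hat\beta_n\|\le C\sqrt d\,L$, and then $n\mathcal R(\hat\beta_n)\le Cd^{3/2}L^2$. Summing over $n$ proves the benchmark stated in Section 3.1.

For the next lemma, take a stream in $\mathcal S$ with true logit $w$. Exchanging the labels and negating all logits if necessary, assume $p=\sigma(w)\le1/2$. Put

$$z_t=\zeta+\beta_t,\qquad u_t=z_t-w,\qquad V_t=H_tu_t^2,\qquad s_t=n_t\sigma'(z_t)u_t^2.$$

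Let $\xi_t$ be the number of clicks in batch $t$ minus $n_tp$.

**Lemma B.3.** *Fix $\delta\in(0,1]$ and a schedule with $O(L)$ batches. Always,*

$$|z_t|\le|\zeta|+t+\log^+\big(N_t/(\lambda\delta^t)\big).\tag{8}$$

*With probability at least $1-T^{-2}$, we have $|\xi_t|\le C(\sqrt{n_tpL}+L)$ for all $t$, and the following hold for every $k\ge1$.*

*(i) $n_k\mathcal R(\beta_k)\le\max\{L^5,V_{k-1}\}$ and $V_k\le V_{k-1}+s_k+4L^5$.*

*(ii) There are $j\le k$ and $\Delta_{j+1},\ldots,\Delta_k\ge0$ such that $V_j\le L^8$, the errors $u_j,\ldots,u_k$ have the same sign, and*

$$|u_k|\le\min\Big\{2|u_j|,\ |u_j|+1-\sum_{i=j+1}^k\Delta_i\Big\},\qquad V_k\le CL^8\prod_{i=j+1}^k\delta(1+\Delta_i).$$

*(iii) If $u_k\le0$, then $V_k\le CL^8$.*

*Proof.* By (2), $\delta H_{t-1}(z_t-z_{t-1})\le n_te^{-z_t}$. Also $\delta H_{t-1}\ge\lambda\delta^t$. Hence either $z_t\le\log^+(N_t/(\lambda\delta^t))$ or $z_t\le z_{t-1}+1$. The same argument applies to $-z_t$. This proves (8), so $|u_t|\le CL$.

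The bound on $\xi_t$ is Bernstein's inequality, and we work on that event. Put $J_t=n_t(\sigma(z_t)-p)u_t$. Convexity gives $n_t\mathcal R(\beta_t)\le J_t$. Lemma B.1 gives $s_t\le(1+|u_t|)J_t$ and $n_tpu_t^2\le CLJ_t$. Consequently

$$|\xi_tu_t|\le CL\sqrt{J_t}+CL^2\le J_t/L+CL^3.$$

The update equations give

$$\delta H_{t-1}u_t(u_{t-1}-u_t)=J_t-\xi_tu_t,\qquad V_t=\delta H_{t-1}u_t^2+s_t.\tag{9}$$

*Case 1: $J_t>L^5$.* Here $J_t-\xi_tu_t\ge(1-2/L)J_t>0$. Thus $\theta=u_t/u_{t-1}$ lies in $(0,1)$, and

$$J_t\le(1+3/L)\,\theta(1-\theta)\,\delta V_{t-1}.$$

Set $\Delta_t=|u_{t-1}|-|u_t|$. Since $|u_t|(1-\theta)=\theta\Delta_t$,

$$V_t\le(1+\tfrac3L)\,\delta V_{t-1}\big[\theta^2+(1+|u_t|)\theta(1-\theta)\big]\le(1+\tfrac3L)\,\delta(1+\Delta_t)V_{t-1}.\tag{10}$$

If $u_t<0$, then $s_t\le J_t$, because $\sigma'$ increases on $(-\infty,0]$. The factor $1+\Delta_t$ can then be omitted.

*Case 2: $J_t\le L^5$.* Set $\Delta_t=0$. Here $|J_t-\xi_tu_t|\le2L^5$ and $s_t\le CL^6$. Using $u_t^2\le u_{t-1}^2+2u_t(u_t-u_{t-1})$ in (9) gives

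$$V_t\le\delta V_{t-1}+s_t+4L^5.$$

If also $V_t>L^8$, then $V_t\le(1+3/L)\delta V_{t-1}$ and $\delta H_{t-1}u_t^2\ge L^8/2$. By (9), the latter implies $|u_{t-1}-u_t|\le4L^{-3}|u_t|$.

The two cases prove (i). For (ii) and (iii), let $j\le k$ be the last index with $V_j\le L^8$, which exists because $V_0\le CL^2$. In $(j,k]$, a Case 1 step reduces $|u|$ by $\Delta_t$, and a Case 2 step changes it by a relative amount $O(L^{-3})$. Neither changes its sign. There are $O(L)$ steps, so the bounds on $|u_k|$ follow. Multiplying the one-step bounds on $V_t$ gives the remaining claims. ∎

In all the lower bounds below, every true click probability is at most $T^{-2}$. There are then no clicks with probability at least $1-1/T$, and the expected total loss of $\beta^\star$ is $o(1)$. It therefore suffices to bound from below the served loss

$$R=\sum_tf_t(\beta_{t-1})$$

on a stream without clicks. For the class $\mathcal S$ we take $\beta^\star=-2L$.

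### B.1 Proof of Theorem 4.1

On a stream without clicks, (3) and (4) give

$$H_t\le\lambda+R,\qquad R\ge T\min_t\sigma(z_t).\tag{11}$$

**Part (a).** Put $\varepsilon_t=(H_t-H_{t-1})/H_{t-1}=(1-\sigma(z_t))\Delta_t$. Concavity of $\log\sigma$ gives $\log\sigma(z_{t-1})-\log\sigma(z_t)\le\varepsilon_t$. Hence

$$\log\frac{H_t\sigma(z_t)}{H_{t-1}\sigma(z_{t-1})}\ge\log(1+\varepsilon_t)-\varepsilon_t\ge-\frac{\varepsilon_t^2}2.$$

Since $H_t-H_{t-1}\le b/4$, we have

$$\varepsilon_t^2\le\frac b4\Big(1+\frac b{4\lambda}\Big)\Big(\frac1{H_{t-1}}-\frac1{H_t}\Big).$$

The right side telescopes, so $H_t\sigma(z_t)\ge c$ for all $t$. By (11), $R(\lambda+R)\ge cT$.

**Part (b), lower bound.** Put $a_t=1+\log(2(\lambda+R)/H_t)\ge1$. If $\Delta_t\ge1$, then (4) gives $e^{\Delta_t}\le2R/H_{t-1}$. Thus $\Delta_t\le a_{t-1}$ in all cases. By (3),

$$b_t:=\log(1+\Delta_t/2)\le a_{t-1}-a_t.$$

The function $\varphi(a)=a/\log(1+a/2)$ is increasing, so $\Delta_t\le\varphi(a_{t-1})b_t$. The intervals $[a_{t-1}-b_t,a_{t-1}]$ lie in $[0,a_0]$, have disjoint interiors, and have length at most $\log(1+a_0)$. Therefore

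$$\sum_t\Delta_t\le\int_0^{a_0+\log(1+a_0)}\varphi(a)\,da.$$

On the other hand, (11) gives $\sum_t\Delta_t\ge L-a_0-C$. Hence $a_0\to\infty$ and

$$L\le(1+o(1))\frac{a_0^2}{2\log a_0}.$$

It follows that $\log R=a_0-O(1)\ge(1-o(1))\sqrt{L\log L}$, uniformly over all partitions of the stream.

**Part (b), upper bound.** Lemma B.3(ii) gives $\sum_i\Delta_i\le CL$. By the arithmetic–geometric mean inequality, $V_k\le CL^8(1+CL/k)^k$. With $\gamma=\frac12\log L$ and $k\le K=\Theta(\sqrt{L/\log L})$,

$$k\log(1+CL/k)\le\gamma k+k\log(C\sqrt L/k)\le\gamma k+O(K\log\log L).$$

By Lemma B.3(i) and $\mathcal R(\beta_0)\le AL$, the bound (6) applies with $M=e^{o(\gamma K)}$. Finally, $\gamma K=(1+o(1))\sqrt{L\log L}$. ∎

Algorithm 1 of [14] also adds $\frac\lambda2\|\beta\|^2$ to the objective at every update. The lower bound in part (b) covers that variant. There $\beta_t\le0$, and $n_t\sigma(z_t)\ge H_{t-1}\Delta_t$. The same argument therefore applies to the steps with $\Delta_t>0$.

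### B.2 Proof of Theorem 4.2

**Upper bound.** Work on the event of Lemma B.2. Put $V_t=\|\beta_t-\beta^\star\|_{H_t}^2$ and $X_t=f_t(\beta_t)-f_t(\beta^\star)$. For $n\in\Omega^{(t)}$, put

$$z_n=\zeta_n+x_n^\top\beta_t,\qquad u_n=x_n^\top(\beta_t-\beta^\star).$$

By Lemma B.1 and (2),

$$X_t+\sum_{n\in\Omega^{(t)}}\frac{\sigma'(z_n)u_n^2}{2+|u_n|}\le\nabla f_t(\beta_t)^\top(\beta_t-\beta^\star)\le\tfrac12V_{t-1}-\tfrac12\|\beta_t-\beta^\star\|^2_{H_{t-1}}.\tag{12}$$

True logits are bounded by $2AL$. Hence each observation with $|u_n|>(4A+4)L$ has $\sigma'(z_n)u_n^2\le1/T$. For the other observations, use (12) and $X_t\ge-CdL$. This gives

$$V_t=\|\beta_t-\beta^\star\|^2_{H_{t-1}}+\sum_{n\in\Omega^{(t)}}\sigma'(z_n)u_n^2\le CL\,(V_{t-1}+dL).$$

Therefore $V_t\le d(CL)^{t+2}$. Lemma B.2 and (12) now give

$$n_t\mathcal R(\beta_t)\le V_{t-1}+C\big(1+\sqrt{V_t/\lambda}\big)dL\le d^2(CL)^{t+3}.$$

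Apply (6) with $\gamma=\log L$ and $M=d^2C^{K+3}L^3$. Since $\gamma K=(\sqrt2+o(1))\sqrt{L\log L}$, the upper bound follows.

**Lower bound.** We build a chain of coordinates in which the curvature stored at one coordinate forces about $L$ times as much to be stored at the next.

*Step 1: the stream.* Fix $\epsilon\in(0,1)$, and put

$$\ell=(1-\epsilon)\sqrt{2L\log L},\qquad D=16L,\qquad F_j=400\lambda D\,(L/400)^j.$$

Let $q$ be the least integer with $F_{q-1}>800e^\ell$. Then $F_{q-1}\le2Le^\ell$ and $q=(1+o(1))\ell/\log L$. In particular $q+1\le d$. We use the basis vectors $\mathbf e_0,\ldots,\mathbf e_q$ and set $\beta^\star=-201D\,\mathbf e_0$. The observation types are as follows.

| Type | Feature vector | Offset |
|---|---|---|
| wall $j$, for $1\le j\le q$ | $\mathbf e_j$ | $-D$ |
| link $j$, for $1\le j<q$ | $\frac12\mathbf e_j-\frac18\mathbf e_{j+1}$ | $-D/8$ |
| link $0$ | $\frac12\mathbf e_0-\frac18\mathbf e_1$ | $201D/2-D/8$ |

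Link $j$ has probability $\pi_j$, where

$$\pi_0=e^{-6\ell},\qquad\pi_j=\pi_{j-1}F_{j-1}e^{-\ell}L^{-5}\le\pi_{j-1}/8.$$

The walls share the remaining probability equally. This stream belongs to $\mathcal F_d$, and all its true logits are at most $-2L$.

Set $M_0=0$, and for $1\le j\le q$ set

$$m_j=\lceil F_{j-1}/(4\pi_{j-1})\rceil,\qquad M_j=\lceil8e^\ell/\pi_{j-1}\rceil.$$

Both $2m_j$ and $M_j$ are less than $T$, because

$$\log\frac1{\pi_{q-1}}=6\ell+\sum_{j=0}^{q-2}(\ell-\log F_j+5\log L)=(1+o(1))\frac{\ell^2}{2\log L}=\big((1-\epsilon)^2+o(1)\big)L.$$

Let $c_j(N)$ count link $j$ among the first $N$ observations, and put $\omega=\lceil e^{3\ell}\rceil$. With probability $1-o(1)$, there are no clicks and the following hold.

- **(E1)** Every window of $\omega$ observations contains at most $L/\ell$ links, and between $0.9\omega/q$ and $1.1\omega/q$ copies of each wall.
- **(E2)** For $1\le j\le q$, we have $c_{j-1}(m_j)\ge F_{j-1}/5$, $c_{j-1}(2m_j)<F_{j-1}$ and $c_{j-1}(M_j)\ge4e^\ell$.
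- **(E3)** For $1\le j<q$, we have $\sum_{i\ge j}4^{i-j}c_i(M_j)\le F_{j-1}/L^3$.

Indeed, a given window has too many links with probability at most $(2\omega\pi_0)^{L/\ell}\le T^{-2}$. The wall counts and (E2) follow from Chernoff bounds, using $F_0\ge cL$. The sum in (E3) has mean at most $18F_{j-1}/L^5$, so Markov's inequality suffices.

Fix such a realization and any partition into batches. Suppose, for a contradiction, that $R\le e^\ell$. As before, let $z_n$ be the logit of observation $n$ just after the update that absorbs it. By (2),

$$\sum_n\sigma(z_n)\le R\le e^\ell.\tag{13}$$

*Step 2: wall logits stay negative.* Write $\beta_t(j)$ for coordinate $j$. The matrix $H_t$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. In the update

$$\beta_t-\beta_{t-1}=-H_{t-1}^{-1}\sum_{n\in\Omega^{(t)}}\sigma(z_n)x_n,$$

the wall terms therefore raise no coordinate. Each link term raises a coordinate by at most $1/\lambda$.

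By (13), at most $2e^{2\ell}$ observations have $z_n\ge-\ell$. If $N_t\ge\omega$, then (E1) shows that some copy of wall $j$ among the last $\omega$ observations has $z_n<-\ell$. At most $L/\ell$ links are absorbed after it, so

$$\beta_t(j)\le D-\ell+L/(\lambda\ell)<D.$$

If $N_t<\omega$, the same conclusion follows from $\beta_0=0$. Thus $\beta_t(j)<D$ for all $t$ and all $1\le j\le q$.

*Step 3: balance equations.* Let $\Theta(z,v)=\sigma(z)+\sigma'(z)(v-z)$. The function $\Theta(z,0)$ increases from $0$ to $1$ and equals $1/2$ at $z=0$. Together with convexity of $\sigma$ on $(-\infty,0]$, this gives three facts.

- **(T1)** If $z,v\le0$, then $\Theta(z,v)\le\sigma(v)$.
- **(T2)** Always, $\Theta(z,v)\le1+\max\{v,0\}/4$.
- **(T3)** If $v\ge0$, then $\Theta(z,v)\ge0$. If also $z\ge0$, then $\Theta(z,v)\ge1/2$.

Induction using (1) and (2) shows that, for every $\beta$,

$$\lambda\beta+\sum_{n\le N_t}\Theta(z_n,\zeta_n+x_n^\top\beta)\,x_n=H_t(\beta-\beta_t).$$

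Take $\beta=\beta_t$. Let $W_j$ and $P_j$ be the sums of the $\Theta$ terms over wall $j$ and link $j$ respectively, with $P_q=0$. These sums depend on $t$. They satisfy

$$P_0=-2\lambda\beta_t(0),\qquad\lambda\beta_t(j)+W_j+\tfrac12P_j=\tfrac18P_{j-1}\quad(1\le j\le q).\tag{14}$$

We next bound $P_j$ for $1\le j<q$. If $\beta_t(j+1)>0$, then link $j$ has logit at most $D/2$, and (T2) gives $P_j\le Dc_j(N_t)$. Otherwise (T1) gives $W_{j+1}\le T^{-15}$, and (14) gives $P_j\le4P_{j+1}+1/T$. By backward induction,

$$P_j\le D\sum_{i\ge j}4^{i-j}c_i(N_t)+4^q/T.$$

Hence (E3) implies, for $1\le j\le q$,

$$P_j\le F_{j-1}/L\qquad\text{whenever }N_t\le M_j.\tag{15}$$

*Step 4: induction along the chain.* Call a link *satisfied* at update $t$ if its logit under $\beta_t$ is nonpositive. Put $\tau_0=0$, and let $\tau_j$ be the first update with $N_t\ge2m_j$. We prove the following for $0\le j<q$.

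> $(I_j)$: $N_{\tau_j}\le M_j$, and $P_j\ge F_j$ at every update $t\ge\tau_j$ at which link $j$ is satisfied.

By (T3), $(I_j)$ implies that $P_j\ge0$ at all updates $t\ge\tau_j$.

If link $0$ is satisfied, Step 2 gives $\beta_t(0)\le-200D$. Then (14) gives $P_0\ge F_0$, which proves $(I_0)$.

Now assume $(I_{j-1})$ with $1\le j\le q$, and write $F=F_{j-1}$. By (E3), or trivially if $j=1$, we have $c_{j-1}(M_{j-1})\le F/L$. Comparing with (E2) gives $N_{\tau_{j-1}}\le M_{j-1}<m_j$.

Link $j-1$ is unsatisfied at every update $t$ with $\tau_{j-1}\le t<\tau_j$. Otherwise $(I_{j-1})$, (T2) and (E2) would give $F\le P_{j-1}\le c_{j-1}(N_t)<F$. Every copy of this link served by these models therefore costs at least $\log2$. If $N_{\tau_j}>M_j$, the total cost is at least $(4e^\ell-F/L)\log2>e^\ell$. Hence $N_{\tau_j}\le M_j$.

Let $\nu$ be the number of copies of wall $j$ absorbed by update $\tau_j$, and let $h_j$ be the sum of their values $\sigma(z_n)$. Since $N_{\tau_j}/\omega\to\infty$, (E1) places at least $\nu/4$ of them in the second half of the first $N_{\tau_j}$ observations. One of these has $\sigma(z_n)\le4h_j/\nu$. Let $t'$ be the update that absorbs it. Then $\tau_{j-1}<t'\le\tau_j$ and $N_{t'}\ge m_j$. By (T1), $W_j\le4h_j$ at update $t'$.

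At that update we also have $P_{j-1}\ge F/12$. If link $j-1$ is satisfied at $t'$, this follows from $(I_{j-1})$. If not, every copy absorbed in $(\tau_{j-1},t']$ has $z_n>0$. There are at least $F/5-F/L$ such copies, and (T3) gives the bound.

Equations (14) and (15), with $\lambda D\le F/400$, now yield

$$4h_j\ge\frac F{96}-\frac F{2L}-\frac F{400}\ge\frac F{200},\qquad\text{so}\qquad h_j\ge\frac{F_{j-1}}{800}.\tag{16}$$

Finally, suppose that $j<q$ and link $j$ is satisfied at some $t\ge\tau_j$. By Step 2, $\beta_t(j)\le D/2$, so wall $j$ has current logit $v\le-D/2$. Its copies with $-D/4\le z_n\le0$ satisfy

$$\Theta(z_n,v)\le-(2L-1)\,\sigma(z_n).$$

The other copies contribute at most $T^{-3}$ to $h_j$ and, by (T1), at most $T^{-7}$ to $W_j$. Hence $W_j\le-(2L-1)h_j+o(1)$. Since $P_{j-1}\ge0$, equations (14) and (16) give

$$P_j\ge\frac{(2L-1)F}{400}-\lambda D-o(1)\ge\frac{LF}{400}=F_j.$$

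This proves $(I_j)$.

At $j=q$, (16) gives $h_q>e^\ell$, contradicting (13). So with probability $1-o(1)$, every partition has $R>e^\ell$. Since $\epsilon$ was arbitrary, the lower bound follows. ∎

### B.3 Proof of Theorem 4.3

Let $\Delta^*>0$ solve $\delta(1+\Delta^*)e^{\Delta^*}=r$, and put

$$g=\delta(1+\Delta^*)=re^{-\Delta^*}.$$

Then $g>1$ exactly when $\delta(1+\log r)>1$, and in that case $g=r^\alpha$. The number of complete batches is $K=L/\log r+O(1)$. It suffices to prove an upper bound of $L^C\max\{1,g\}^K$ and, when $g>1$, a lower bound of $g^{K-o(K)}$.

**Lower bound.** Consider the stream without clicks. By (3) and $\sigma(z_{t+1})\ge e^{-\Delta_{t+1}}\sigma(z_t)$,

$$\Delta_{t+1}e^{\Delta_{t+1}}\ge\frac{n_{t+1}}{\delta n_t}\cdot\frac{\Delta_t}{1+\Delta_t}.$$

Fix $r'\in(1,r)$ and define $G(\Delta)>0$ by

$$G(\Delta)e^{G(\Delta)}=\frac{r'\Delta}{\delta(1+\Delta)}.$$

For all large $t$, we have $\Delta_{t+1}\ge G(\Delta_t)$. The map $G$ is continuous and increasing. Its unique positive fixed point solves $\delta(1+\Delta)e^\Delta=r'$, with $G(\Delta)>\Delta$ below that point and $G(\Delta)<\Delta$ above it. Every positive orbit of $G$ therefore converges to that point.

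Letting $r'\uparrow r$ gives $\liminf\Delta_t\ge\Delta^*$. Hence $\sigma(z_t)\to0$, and (3) gives $H_t\ge g^{t-o(t)}$. By (4), the last complete batch costs at least $g^{K-o(K)}$.

**Upper bound.** Work on the event of Lemma B.3. By (8), its complement contributes $o(1)$ to the regret.

We first show that $z_t\le C\log L$ for all $t\le K$. While $n_t<L^2$, we have $t=O(\log L)$, and (8) applies. Once $n_t\ge L^2$, the click fraction in the batch is at most $3/4$. Then (2) gives $z_t\le\max\{z_{t-1},\log3\}$. Consequently

$$L^{-C}e^{z_t}\le\sigma'(z_t)\le e^{z_t}.\tag{17}$$

Fix $k\le K$, and take $j$ from Lemma B.3(ii). If $u_k\le0$ or $j=k$, then $s_k\le V_k\le CL^8$. Otherwise let $\bar\Delta$ be the mean of $\Delta_{j+1},\ldots,\Delta_k$. The lemma gives

$$s_k\le V_k\le CL^8\big(\delta(1+\bar\Delta)\big)^{k-j}.$$

It also gives $0<u_k\le2u_j$ and $z_k\le z_j+1-(k-j)\bar\Delta$. Moreover $s_j\le L^8$, because $s_j\le V_j$ for $j\ge1$ and $s_0\le CL^2$. By (17),

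$$s_k\le L^C\big(re^{-\bar\Delta}\big)^{k-j}.$$

The first base increases with $\bar\Delta$, the second decreases, and both equal $g$ at $\Delta^*$. Their minimum is therefore at most $g$. Thus $s_k\le L^C\max\{1,g\}^K$ in every case.

By Lemma B.3(i), the same bound holds for $V_k$ and $n_k\mathcal R(\beta_k)$ after increasing $C$. Since $n_{k+1}\le2rn_k$, summing over the $O(L)$ batches proves the upper bound. ∎
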